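# Quantale Evidence Logic and Relevant Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedlár has proposed a variant of relevant Topological Evidence Logic in which pieces of evidence are combined by fusion and so form a quantale. We axiomatise this logic over the relevant logics $\mathsf{RW}$ and $\mathsf R$, and we express coherent justification in it using strict implication and the global modality. Over $\mathsf R$, quantales that are also topologies yield Meyer's logic $\mathsf{NR}$, which analyses entailment as necessary relevant implication. Maksimova showed in 1973 that the entailment fragment of $\mathsf{NR}$ is stronger than Anderson and Belnap's $\mathsf E$. Our main result is that no finite set of axioms closes this gap. In fact, every axiomatisation of the fragment with modus ponens and adjunction as its rules needs unboundedly many variables and infinitely many axioms without a first-order frame correspondent. We also show that it is undecidable whether a finite matrix validates the fragment. Both results hold with and without negation.

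## 1 Introduction

Topological Evidence Logic (TEL) represents evidence by open sets and counts a hypothesis as coherently justified when a dense open set supports it [2]. Sedlár [20] has transferred TEL to relevant logic by equipping Routley–Meyer frames with a topology of up-sets. In his models, evidence is still combined by intersection. He closes by asking for the modal logic that results when evidence is combined by the ternary relation of the frame, so that it forms a *quantale*.

This question leads to an old one. The natural conditional of the quantale semantics is the strict implication $\varphi\Rightarrow\psi:=\Box(\varphi\to\psi)$. It says that some truthful piece of evidence yields $\psi$ when combined with $\varphi$. Anderson and Belnap intended their logic $\mathsf E$ to describe a conditional that is both relevant and necessary [1]. Meyer [14] made the idea precise by adding an $\mathsf{S4}$ necessity to $\mathsf R$. It was conjectured that $\mathsf E$ is exactly the $\{\neg,\land,\lor,\Rightarrow\}$-fragment of the resulting logic $\mathsf{NR}$. Maksimova [13] refuted the conjecture: the formula
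$$((p\Rightarrow(q\Rightarrow r))\land(q\Rightarrow(p\lor r)))\Rightarrow(q\Rightarrow r)$$
is provable in $\mathsf{NR}$ but not in $\mathsf E$. See [1, 4] for the history.

Her counterexample leaves open the possibility that $\mathsf E$ merely lacks a few axioms. As far as we know, this has not been settled. Mikulás [15] proved that the relevant logic of binary relations is not finitely axiomatisable, but that is a different logic. Urquhart's undecidability theorem [22] does not answer the question either, as it applies to finitely axiomatised logics such as $\mathsf E$ itself.

We make three contributions.

1. We axiomatise the logic of evidence quantales over $\mathsf{RW}$ and $\mathsf R$, with the global modality (Theorem 3.5). Coherent justification is expressible without the interior-of-complement operator of [20]. Over $\mathsf R$, the quantales that are also topologies characterise $\mathsf{NR}$.
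2. We show that *the entailment fragment of $\mathsf{NR}$ is not finitely axiomatisable over $\mathsf E$*. Any axiomatisation needs infinitely many axioms that correspond to no first-order frame condition (Theorem 5.7 and Corollary 5.8). Besides modus ponens and adjunction, we allow finitely many rules that preserve validity in models with Boolean negation and an $\mathsf{S5}$ necessity. Ackermann's rule $\gamma$ is one of them.
3. We show that the finite matrices validating the fragment are not recursively enumerable (Theorem 6.3).

The last two results also hold without negation, and for every logic between $\mathsf{NR}$ and the logic of the Boolean models just mentioned.

Several of our methods come from earlier work. The completeness proof adapts the anchored canonical models of [20]. Proving non-finite axiomatisability by structures whose small subalgebras are representable is a standard method in the tradition of Monk [16]. We use Erdős graphs as Hirsch and Hodkinson do in [11], and our product models resemble Urquhart's semantics for entailment [21]. The third result is an analogue of the main theorem of [10]. Its proof builds a grid by associativity, as in [7, 12], but must do so with only finitely many open sets.

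Section 2 introduces the semantics and Section 3 axiomatises it. Section 4 presents a sequence of valid entailments, which Section 5 uses to prove the main theorem. Section 6 deals with finite matrices, and Section 7 lists remaining problems.

## 2 Quantale Evidence Logic

In this section we define evidence quantales and show how they express coherent justification. For background on relevant logic, see [17, 19].

**Definition 2.1.** The language $\mathfrak L$ is given by
$$\varphi::=p\mid \mathsf t\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid \mathrm A\varphi .$$
We put $\bot:=\mathrm A\mathsf t\land\neg \mathrm A\mathsf t$, $\top:=\neg\bot$, $\varphi\circ\psi:=\neg(\varphi\to\neg\psi)$ and $\varphi\Rightarrow\psi:=\Box(\varphi\to\psi)$. Conjunction and disjunction bind more tightly than the two implications.

**Definition 2.2.** An *RM frame* is $\langle X,\le,N,R,{}^*\rangle$, where $\le$ is a preorder on $X$, $N$ is an up-set, ${}^*$ is an order-reversing involution and $R$ is a ternary relation such that:

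- $y\le z$ iff $Rxyz$ for some $x\in N$;
- if $Rxyz$, $x'\le x$, $y'\le y$ and $z\le z'$, then $Rx'y'z'$.

We write $x\circ y=\{z\mid Rxyz\}$. For $P,Q\subseteq X$ we put
$$P\circ Q=\bigcup_{x\in P,\,y\in Q}x\circ y,\qquad P\to Q=\{x\mid \{x\}\circ P\subseteq Q\}.$$
An *$\mathsf{RW}$-frame* is an RM frame in which $\circ$ is commutative and associative and $Rxyz$ implies $Rxz^*y^*$. An *$\mathsf R$-frame* also satisfies $Rxxx$.

Below, $\mathsf L$ is $\mathsf{RW}$ or $\mathsf R$. Note that $\circ$ distributes over unions and that $N\circ P=P$ for every up-set $P$.

**Definition 2.3.** An *evidence quantale* on an $\mathsf L$-frame is a family $\mathcal Q$ of up-sets that contains $N$ and is closed under $\circ$ and arbitrary unions. Its members are called *open*, and $\mathit{Int}(P)$ is the largest open subset of $P$. An *$\mathsf L$-space* is an $\mathsf L$-frame with an evidence quantale. It is *topological* if $\mathcal Q$ is a topology on $X$.

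A *model* assigns an up-set $[\![p]\!]$ to each variable. Conjunction, disjunction and implication are interpreted by $\cap$, $\cup$ and $\to$, and
$$[\![\mathsf t]\!]=N,\qquad [\![\neg\varphi]\!]=\{x\mid x^*\notin[\![\varphi]\!]\},\qquad [\![\Box\varphi]\!]=\mathit{Int}[\![\varphi]\!].$$
The set $[\![\mathrm A\varphi]\!]$ is $X$ if $[\![\varphi]\!]=X$, and is empty otherwise. We write $x\models\varphi$ for $x\in[\![\varphi]\!]$. A formula is *valid* in a model if $N\subseteq[\![\varphi]\!]$, and valid in a space if it is valid in all models on it.

**Example 2.4.** Any non-empty set $W$ carries the *diagonal frame*, in which $\le$ and ${}^*$ are the identity, $N=W$, and $Rxyz$ iff $x=y=z$. Here $\circ$ is intersection. The evidence quantales are therefore the topologies on $W$, and we recover classical TEL.

**Example 2.5.** The logic $\mathsf{NR}$ is formulated without $\mathsf t$ and $\mathrm A$. It extends $\mathsf R$ by necessitation and the axioms
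$$\Box\varphi\to\varphi,\qquad \Box\varphi\to\Box\Box\varphi,\qquad \Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad \Box\varphi\land\Box\psi\to\Box(\varphi\land\psi).$$
It is complete for $\mathsf R$-frames in which $\Box$ is interpreted by a preorder $\preceq$ extending $\le$, subject to two conditions [6, 18]. Firstly, $N$ is closed upwards under $\preceq$. Secondly, if $Rxyz$ and $z\preceq z'$, then $Rx'y'z'$ for some $x'\succeq x$ and $y'\succeq y$. Under these conditions the $\preceq$-up-sets form a topological evidence quantale, whose interior operator is the given $\Box$.

Our countermodels will come from a much smaller class.

**Definition 2.6.** A *Boolean frame* is an $\mathsf R$-frame in which $\le$ and ${}^*$ are the identity. A *Boolean space* is a Boolean frame with an evidence quantale consisting of all unions of blocks of some partition.

Boolean frames are the frames of the logic $\mathsf{KR}$, and their relation $R$ is totally symmetric. They are closed under products, with $\circ$ computed coordinatewise. Every Boolean space is a topological $\mathsf R$-space in which $\neg$ is complementation and $\Box$ is an $\mathsf{S5}$ modality.

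**Example 2.7.** The set $\{0,1\}$ with $N=\{0\}$, $0\circ x=x\circ0=\{x\}$ and $1\circ1=\{0,1\}$ is a Boolean frame. We identify its $n$-th power $C_n$ with the power set of $\{1,\dots,n\}$. Then $N=\{\emptyset\}$ and
$$S\circ T=\{U\mid S\mathbin{\triangle}T\subseteq U\subseteq S\cup T\}.$$
Thus $S\circ T$ always contains $S\cup T$, and it is a singleton iff $S$ and $T$ are disjoint.

We abbreviate $(\varphi\Rightarrow\varphi)\Rightarrow\varphi$ by $\boxdot\varphi$.

**Lemma 2.8.** *The following hold in every model on an $\mathsf{RW}$-space.*

1. *For open $U$, we have $U\subseteq[\![\varphi\Rightarrow\psi]\!]$ iff $U\circ[\![\varphi]\!]\subseteq[\![\psi]\!]$. In particular, $\varphi\Rightarrow\psi$ is valid iff $[\![\varphi]\!]\subseteq[\![\psi]\!]$.*
2. $[\![\boxdot\varphi]\!]=\mathit{Int}[\![\varphi]\!]$.

*Proof.* 1. An open set is contained in $\mathit{Int}(P\to Q)$ iff it is contained in $P\to Q$. For the second statement, take $U=N$.

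2. Let $P=[\![\varphi]\!]$ and $I=[\![\varphi\Rightarrow\varphi]\!]$. By the first claim, $N\subseteq I$ and $P\circ I\subseteq P$. Hence an open $U$ satisfies $U\circ I\subseteq P$ iff $U\subseteq P$. So the two open sets in question have the same open subsets. ∎

Call an open set $U$ *coherent* if $U\circ V\neq\emptyset$ for every non-empty open $V$. In Example 2.4, this is density.

**Proposition 2.9.** *In every model on an $\mathsf{RW}$-space, $x\models\mathrm A\neg(\boxdot\varphi\Rightarrow\bot)$ iff $[\![\varphi]\!]$ has a coherent open subset.*

*Proof.* Since ${}^*$ is a bijection, the formula holds iff $[\![\boxdot\varphi\Rightarrow\bot]\!]$ is empty. By Lemma 2.8, this set is the largest open $V$ with $V\circ\mathit{Int}[\![\varphi]\!]=\emptyset$. It is empty iff $\mathit{Int}[\![\varphi]\!]$ is coherent. Finally, open supersets of coherent sets are coherent. ∎

## 3 Axiomatisation of Quantale Evidence Logic

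Formulas of the form $\mathrm A\chi$ or $\neg\mathrm A\chi$ are called *global*. Our axioms for $\mathrm A$ follow [20], except that (10) replaces the axioms stating that global formulas express open sets.

**Definition 3.1.** Fix a standard Hilbert-style system for $\mathsf L$ with $\mathsf t$. The system $\mathit{QL}$ adds the following, where $\heartsuit\in\{\Box,\mathrm A\}$ and $\gamma$ is global:

1. $\heartsuit\varphi\to\varphi$
2. from $\varphi\to\psi$ infer $\heartsuit\varphi\to\heartsuit\psi$
3. $\Box\varphi\to\Box\Box\varphi$
4. $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$
5. $\mathsf t\to\Box\mathsf t$
6. $\mathrm A\varphi\land\mathrm A\psi\to\mathrm A(\varphi\land\psi)$
7. $\gamma\to\mathrm A\gamma$
8. $\gamma\to(\psi\to\gamma)$
9. $\mathrm A\varphi\land\neg\mathrm A\varphi\to\psi$
10. $\Box\varphi\land\gamma\to\Box(\varphi\land\gamma)$

The system $\mathit{TQL}$ further adds $\Box\varphi\land\Box\psi\to\Box(\varphi\land\psi)$ and $\varphi\to\Box\top$.

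**Lemma 3.2.** *$\mathit{QL}$ is sound for $\mathsf L$-spaces, and $\mathit{TQL}$ is sound for topological $\mathsf L$-spaces.*

*Proof.* An implication is valid in a model iff the corresponding inclusion holds. For (4), the set $\mathit{Int}(P\to Q)\circ\mathit{Int}(P)$ is an open subset of $Q$. Axiom (5) holds since $N$ is open. For (6)–(10), one of $[\![\mathrm A\chi]\!]$ and $[\![\neg\mathrm A\chi]\!]$ is $X$ and the other is empty. The remaining modal cases are immediate. ∎

Let $\vdash$ denote provability in one of these systems. A *theory* is a set of formulas closed under conjunction and provable implications. It is *prime* if it contains a disjunct of each of its disjunctions, and *non-trivial* if it omits some formula. We use two standard facts [17, 19].

- *Pair extension.* If no conjunction of members of $\Delta$ provably implies $\varphi$, then some prime theory includes $\Delta$ and omits $\varphi$.
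- *The canonical frame.* The prime theories, including the empty and the trivial one, form an $\mathsf L$-frame. Here $\le$ is inclusion, $x\in N$ iff $\mathsf t\in x$, and $x^*=\{\varphi\mid\neg\varphi\notin x\}$. Moreover, $Rxyz$ iff $\psi\in z$ whenever $\varphi\to\psi\in x$ and $\varphi\in y$. Membership obeys the truth conditions of the non-modal connectives.

Fix a non-trivial prime theory $w$ containing $\mathsf t$, and let $\Gamma$ be its set of global formulas. Let $X^w$ consist of the prime theories whose global formulas are exactly those in $\Gamma$. Put $|\varphi|=\{x\in X^w\mid\varphi\in x\}$.

**Lemma 3.3.** *The restriction of the canonical frame to $X^w$ is an $\mathsf L$-frame, and the sets $|\varphi|$ obey the truth conditions of the non-modal connectives in it.*

*Proof.* By (9) and its contrapositive, a non-empty prime theory contains at least one of $\mathrm A\chi$ and $\neg\mathrm A\chi$, and a non-trivial one contains at most one. So the members of $X^w$ are non-empty and non-trivial, and $X^w$ is closed under ${}^*$.

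Suppose that $Rxyz$, with $x$ and $y$ non-empty. By (8) and commutativity, $z$ contains every global formula in $x\cup y$. In particular, $z$ is non-empty. If $z$ is also non-trivial, then $x$, $y$ and $z$ have the same global formulas.

It follows that all the required witnesses lie in $X^w$. This is immediate for a pair $y,z$ refuting an implication at $x\in X^w$, and for a point $x\in N$ with $Rxyz$ where $y,z\in X^w$. For associativity, let $Rxyu$ and $Ruzv$ with $x,y,z,v\in X^w$. The first triple shows that $u$ is non-empty, and the second then gives $u\in X^w$. The other frame conditions are universal. ∎

**Lemma 3.4 (Truth Lemma).** *The unions of sets of the form $|\Box\varphi|$ form an evidence quantale on $X^w$, which is a topology in the case of $\mathit{TQL}$. If $[\![p]\!]=|p|$ for all $p$, then $[\![\varphi]\!]=|\varphi|$ for all $\varphi$.*

*Proof.* We have $N=|\Box\mathsf t|$ by (1) and (5). Let $\theta=\Box\varphi\circ\Box\psi$. From $\vdash\Box\varphi\to(\Box\psi\to\theta)$ we get $\vdash\Box\varphi\to(\Box\psi\to\Box\theta)$ by (2)–(4), and so $\vdash\theta\to\Box\theta$. Since the connective $\circ$ expresses the operation $\circ$ in $\mathsf L$-frames, Lemma 3.3 gives
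$$|\Box\varphi|\circ|\Box\psi|=|\theta|=|\Box\theta|.$$
Hence the family is closed under $\circ$. In $\mathit{TQL}$ we also have $|\Box\varphi|\cap|\Box\psi|=|\Box(\varphi\land\psi)|$ and $X^w=|\Box\top|$.

Only the modal cases of the induction remain. By (1), $|\Box\varphi|\subseteq\mathit{Int}|\varphi|$. Conversely, let $|\Box\psi|\subseteq|\varphi|$. Every non-trivial prime theory including $\Gamma$ lies in $X^w$. So pair extension gives $\vdash\Box\psi\land\gamma\to\varphi$ for some conjunction $\gamma$ of members of $\Gamma$. By (3) and repeated use of (10), $\vdash\Box\psi\land\gamma\to\Box(\Box\psi\land\gamma)$. By (2), $\vdash\Box\psi\land\gamma\to\Box\varphi$. Hence $|\Box\psi|\subseteq|\Box\varphi|$.

If $\mathrm A\varphi\in w$, then $|\mathrm A\varphi|=|\varphi|=X^w$. Otherwise $|\mathrm A\varphi|=\emptyset$, and we need $|\varphi|\ne X^w$. If $|\varphi|=X^w$, then $\vdash\gamma\to\varphi$ for some conjunction $\gamma$ of members of $\Gamma$. By (2), (6) and (7), $\vdash\gamma\to\mathrm A\varphi$, contradicting $\mathrm A\varphi\notin w$. ∎

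**Theorem 3.5.** *Let $\mathsf L$ be $\mathsf{RW}$ or $\mathsf R$. The theorems of $\mathit{QL}$ are the formulas valid in all $\mathsf L$-spaces. The theorems of $\mathit{TQL}$ are the formulas valid in all topological $\mathsf L$-spaces.*

*Proof.* Soundness is Lemma 3.2. If $\nvdash\varphi$, then $\nvdash\mathsf t\to\varphi$, so some prime theory $w$ contains $\mathsf t$ and omits $\varphi$. By Lemma 3.4, $\varphi$ fails at $w\in N$. ∎

**Corollary 3.6.** *A formula without $\mathsf t$ and $\mathrm A$ is a theorem of $\mathsf{NR}$ iff it is valid in all topological $\mathsf R$-spaces.*

*Proof.* The axioms of $\mathsf{NR}$ are valid by Lemma 3.2, and necessitation preserves validity because $N$ is open. The converse follows from Example 2.5. ∎

## 4 Entailment

We now remove $\to$ from the language and keep only $\Rightarrow$.

**Definition 4.1.** The *entailment language* $\mathfrak L_\Rightarrow$ is built from the variables and $\mathsf t$ using $\neg,\land,\lor,\Rightarrow$ and $\mathrm A$. Its *positive* formulas use only variables and $\land,\lor,\Rightarrow$. The *entailment fragment* of a logic consists of its theorems built from variables using $\neg,\land,\lor,\Rightarrow$.

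By Lemma 2.8 and Proposition 2.9, $\mathfrak L_\Rightarrow$ still expresses evidential support and coherent justification.

**Definition 4.2.** A *rule* consists of finitely many premisses and a conclusion, all in $\mathfrak L_\Rightarrow$. It is an *axiom* if it has no premisses, and *proper* otherwise. A *calculus* is a set of rules, and its proofs use their substitution instances. A rule is *Boolean-sound* if its conclusion is valid in every model on a Boolean space in which its premisses are valid.

Since Boolean spaces are very special, this is a weak requirement. Every $\mathfrak L_\Rightarrow$-theorem of the systems in Section 3 is a Boolean-sound axiom. Modus ponens for $\Rightarrow$, adjunction, necessitation, prefixing, suffixing and contraposition are Boolean-sound. So is Ackermann's rule $\gamma$, which infers $q$ from $p$ and $\neg p\lor q$.

We write the implication of $\mathsf E$ as $\Rightarrow$. Then $\mathsf E$ is contained in $\mathsf{NR}$, and its standard calculus [1] consists of Boolean-sound rules with at most three variables each.

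The following formulas express the pigeonhole principle. Read $p_{a,i}$ as "pigeon $a$ is in hole $i$".

**Definition 4.3.** Let $n\ge2$. Take variables $p_{a,i}$ for $0\le a\le n$ and $1\le i\le n$, and put
$$\begin{aligned}
\pi&:=\textstyle\bigvee_i p_{0,i},\qquad \delta:=\bigvee_a\bigvee_{i<j}(p_{a,i}\land p_{a,j}),\\
\alpha_{a,b}&:=\textstyle\bigwedge_i\big(p_{a,i}\Rightarrow\bigvee_{j\ne i}p_{b,j}\big) &&(0\le a<b\le n),\\
\theta_b&:=\textstyle(\delta\Rightarrow\delta)\land\alpha_{b-1,b}\land\bigwedge_{a<b-1}(\alpha_{a,b-1}\Rightarrow\alpha_{a,b}) &&(1\le b\le n),\\
\chi_n&:=\boxdot\theta_n\Rightarrow(\boxdot\theta_{n-1}\Rightarrow\cdots(\boxdot\theta_1\Rightarrow(\pi\Rightarrow\delta))\cdots).
\end{aligned}$$
Empty conjunctions are omitted, so $\chi_n$ is positive.

**Proposition 4.4.** *Each $\chi_n$ is valid in all $\mathsf{RW}$-spaces. In particular, it is a theorem of $\mathsf{NR}$.*

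*Proof.* Let $U_b=\mathit{Int}[\![\theta_b]\!]$. Products of open sets are open, so by Lemma 2.8 it suffices to prove
$$U_n\circ\dots\circ U_1\circ[\![\pi]\!]\subseteq[\![\delta]\!].$$
Let $z_n$ belong to the left-hand side. By associativity, there are $z_0,\dots,z_{n-1}$ and $x_1,\dots,x_n$ with $z_0\models\pi$, $x_b\models\theta_b$ and $z_b\in x_b\circ z_{b-1}$.

We claim that for all $a<b$ there is $y_{a,b}\models\alpha_{a,b}$ with $z_b\in y_{a,b}\circ z_a$. For $b=a+1$, take $x_b$. For larger $b$, induction and associativity give
$$z_b\in x_b\circ(y_{a,b-1}\circ z_a)=(x_b\circ y_{a,b-1})\circ z_a .$$
Choose $y_{a,b}\in x_b\circ y_{a,b-1}$ with $z_b\in y_{a,b}\circ z_a$. It satisfies $\alpha_{a,b}$ because $x_b\models\alpha_{a,b-1}\Rightarrow\alpha_{a,b}$. This proves the claim.

Since $z_0\models\pi$, the case $a=0$ shows that every $z_b$ satisfies some $p_{b,i}$. There are $n+1$ indices $b$ and only $n$ indices $i$. So $z_a\models p_{a,i}$ and $z_b\models p_{b,i}$ for some $i$ and some $a<b$. By the claim, $z_b\models p_{b,j}$ for some $j\neq i$, whence $z_b\models\delta$. All of $x_{b+1},\dots,x_n$ satisfy $\delta\Rightarrow\delta$, so $z_n\models\delta$. ∎

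## 5 Axiomatisations of entailment

The proof above uses a set of $n+1$ pairwise related points. A single strict implication, however, compares only two points at a time. We exploit this difference to show that the formulas $\chi_n$ are hard to derive.

Formulas of $\mathfrak L_\Rightarrow$ can be evaluated *directly* in any RM frame, by interpreting $\Rightarrow$ as the operation $\to$ of the frame. This is the usual Routley–Meyer semantics for $\mathsf E$ and its extensions. We write $\|\varphi\|$ for direct truth sets. A rule *holds* in a frame if every valuation that makes its premisses directly valid does the same for its conclusion. Its substitution instances then hold as well.

**Definition 5.1.** An axiom is *elementary* if, among the RM frames in which all theorems of $\mathsf E$ hold, those in which the axiom holds are defined by a set of first-order sentences.

Thus every axiom that corresponds to a first-order frame postulate is elementary. In what follows, graphs are non-empty, undirected and without loops.

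**Definition 5.2.** Let $G$ be a graph with vertex set $V$, and let $n\ge2$. Points $(T,i)$ and $(U,j)$ of $C_n\times V$ are *compatible* if they are equal, or if $T\ne U$ and $i$ is adjacent to $j$. The RM frame $F_n(G)$ has domain $C_n\times V$, with $\le$ and ${}^*$ the identity and $N=\{\emptyset\}\times V$. Its ternary relation is given by
$$R\,(S,l)\,(T,i)\,(U,j)\quad\text{iff}\quad U\in S\circ T\text{ and }(T,i),(U,j)\text{ are compatible.}$$

This is an RM frame because $\emptyset\circ T=\{T\}$.

**Lemma 5.3.** *If $G$ is $n$-colourable and has no isolated vertices, then $\chi_n$ does not hold in $F_n(G)$.*

*Proof.* For $D\subseteq C_n$, write $\widehat D=D\times V$. Given any point and any $U\in C_n$, the point is compatible with some $(U,j)$. Hence
$$\widehat D\to\widehat{D'}=\widehat{D\to D'},\tag{$*$}$$
where the right-hand implication is computed in $C_n$.

Let $V_1,\dots,V_n$ be the colour classes, some possibly empty. Write $[a]=\{1,\dots,a\}$ and put $\|p_{a,i}\|=\{[a]\}\times V_i$. Then $\|\pi\|=N$ and $\|\delta\|=\emptyset$.

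We have $(S,l)\in\|\alpha_{a,b}\|$ iff $S\circ[a]=\{[b]\}$. Indeed, any other member of $S\circ[a]$ supplies a counterexample, whereas compatible points over $[a]$ and $[b]$ have different colours. By Example 2.7,
$$\|\alpha_{a,b}\|=\{[b]\setminus[a]\}\times V.$$
For $a<b-1$ we have $\{b\}\circ([b-1]\setminus[a])=\{[b]\setminus[a]\}$. Therefore $\|\theta_b\|=\{\{b\}\}\times V$.

Lemma 2.8(2), applied to $C_n$ with all sets open, gives $(D\to D)\to D=D$. So $\|\boxdot\theta_b\|=\|\theta_b\|$ by $(*)$. Finally, $D\to\emptyset=\emptyset$ for every non-empty $D\subseteq C_n$. Applying this $n+1$ times yields $\|\chi_n\|=\emptyset$. ∎

**Definition 5.4.** A graph is *$(n,k)$-rich* if the following holds for every family $(\sim_S)_{S\in C_n}$ of equivalence relations on its vertices with at most $2^k$ classes each. Any two equal or adjacent vertices lie in a clique that contains, for every $S$, two distinct $\sim_S$-equivalent vertices.

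The next lemma is the key step. It says that $k$ variables cannot distinguish the frame of a rich graph from a Boolean space.

**Lemma 5.5.** *If $G$ is $(n,k)$-rich, then every Boolean-sound rule with at most $k$ variables holds in $F_n(G)$.*

*Proof.* Fix a valuation of $k$ variables in $F_n(G)$. Let $i\sim_S j$ iff $(S,i)$ and $(S,j)$ agree on these variables. Call $P\subseteq C_n\times V$ *saturated* if $(S,i)\in P$ and $i\sim_Sj$ imply $(S,j)\in P$.

Let $W$ be the set of maps $w\colon C_n\to V$ with the following property: for all $T,U\in C_n$ there are $i\sim_Tw(T)$ and $j\sim_Uw(U)$ such that $(T,i)$ and $(U,j)$ are compatible.

*Claim. If $(T,i)$ and $(U,j)$ are compatible, then $w(T)=i$ and $w(U)=j$ for some $w\in W$.*

Take a clique $K$ containing $i$ and $j$ as in Definition 5.4. Put $w(T)=i$ and $w(U)=j$. For every other $S$, choose $w(S)\in K$ that has a distinct $\sim_S$-equivalent vertex in $K$.

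We check the defining property of $W$ for a pair $S,S'$. If $S=S'$, it is trivial. If $S\ne S'$ and $w(S)\ne w(S')$, it holds because $K$ is a clique. Suppose that $S\neq S'$ and $w(S)=w(S')$. Since $T\ne U$ implies $i\ne j$, one of $S,S'$ lies outside $\{T,U\}$, say $S$. Replacing $w(S)$ by its equivalent vertex in $K$ gives a vertex adjacent to $w(S')$. This proves the claim.

Regard $W$ as a diagonal frame and form the Boolean frame $W\times C_n$. Partition it into the blocks $W\times\{S\}$. This gives a Boolean space, since $N=W\times\{\emptyset\}$ and
$$(W\times D)\circ(W\times D')=W\times(D\circ D').$$
Define $f(w,S)=(S,w(S))$. By the claim, $f$ maps onto $F_n(G)$, and clearly the preimage of $N$ is $N$. Put $[\![p]\!]=f^{-1}\|p\|$.

We show by induction that, for every $\varphi\in\mathfrak L_\Rightarrow$ in the given variables,
$$\|\varphi\|\text{ is saturated and }[\![\varphi]\!]=f^{-1}\|\varphi\|.$$
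The cases of variables, $\mathsf t$, $\neg$, $\land$ and $\lor$ are immediate. The case of $\mathrm A$ follows from surjectivity.

Consider $\varphi\Rightarrow\psi$. Its direct truth set has the form $D\times V$, and so is saturated. Here $S\notin D$ iff

(a) there are compatible $(T,i)\in\|\varphi\|$ and $(U,j)\notin\|\psi\|$ with $U\in S\circ T$.

Its truth set in the Boolean space is open, and so has the form $W\times D'$. By the induction hypothesis, $S\notin D'$ iff

(b) there are $w\in W$ and $T,U$ with $(T,w(T))\in\|\varphi\|$, $(U,w(U))\notin\|\psi\|$ and $U\in S\circ T$.

Condition (a) implies (b) by the claim. Condition (b) implies (a) by the definition of $W$ and saturation. Hence $D=D'$, which completes the induction.

The two models therefore validate the same formulas in the given variables. The lemma follows. ∎

For $n>2^k$, the complete graph on $n$ vertices is $(n,k)$-rich. Lemmas 5.3 and 5.5 thus show that *no calculus of Boolean-sound rules with at most $k$ variables each proves $\chi_n$*. For example, $\chi_9$ is unprovable in $\mathsf E$ extended by Maksimova's axiom and the rule $\gamma$.

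To deal with elementary axioms we need further graphs. Let $H^{(m)}$ consist of $m$ disjoint copies of a graph $H$, together with all edges between different copies.

**Lemma 5.6.** *Let $m\ge3$. The graph $H^{(m)}$ is $(n,k)$-rich in each of the following cases:*

1. *$m>2^k$;*
2. *the chromatic number of $H$ exceeds $2^{k2^n}$.*

*Proof.* Fix relations $\sim_S$ and equal or adjacent vertices $i,j$.

1. Add to $\{i,j\}$ one vertex from each copy containing neither. The result is a clique with more than $2^k$ vertices, so each $\sim_S$ identifies two of them.

2. Choose a copy containing neither $i$ nor $j$. The intersection of all the $\sim_S$ has at most $2^{k2^n}$ classes. So the copy has an edge whose ends are equivalent under every $\sim_S$. These ends form the required clique together with $i$ and $j$. ∎

**Theorem 5.7.** *Let $\mathcal S$ be a calculus of Boolean-sound rules that proves every $\chi_n$. Then, for every $k$, $\mathcal S$ contains a proper rule or a non-elementary axiom with more than $k$ variables.*

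*Proof.* Suppose that all proper rules and non-elementary axioms of $\mathcal S$ have at most $k$ variables. We may assume that $k\geq 3$. Put $m=2^k+1$ and $n=2m$. Fix a proof of $\chi_n$, and let $\Sigma$ be the finite set of elementary axioms whose instances it uses. Choose $l\ge k$ such that each member of $\Sigma$ has at most $l$ variables.

By a theorem of Erdős [5], there are finite graphs of arbitrarily large girth and chromatic number. For each $r\in\mathbb N$, choose a finite graph $H_r$ with no cycle of length at most $r$ and with chromatic number above $2^{l2^n}$. By Lemmas 5.5 and 5.6(2), $\Sigma$ and all theorems of $\mathsf E$ hold in each $F_n(H_r^{(m)})$.

Let $H$ be a non-principal ultraproduct of the graphs $H_r$, and let $F=F_n(H^{(m)})$. Since $m$ and $C_n$ are finite, $F$ is isomorphic to the corresponding ultraproduct of the frames $F_n(H_r^{(m)})$.

By Lemmas 5.5 and 5.6(1), all Boolean-sound rules with at most $k$ variables hold in $F$. In particular, all theorems of $\mathsf E$ hold in $F$. By Łoś's theorem, so do the elementary axioms in $\Sigma$. Hence every rule used in the proof holds in $F$, and so does $\chi_n$.

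On the other hand, $H$ has no cycles, again by Łoś's theorem. It is therefore $2$-colourable, so $H^{(m)}$ is $n$-colourable. As $H^{(m)}$ has no isolated vertices, this contradicts Lemma 5.3. ∎

**Corollary 5.8.** *Let $\Lambda\subseteq\mathfrak L_\Rightarrow$ be valid in all Boolean spaces and contain all positive formulas valid in all $\mathsf{RW}$-spaces. Consider any axiomatisation of $\Lambda$ whose proper rules are Boolean-sound and finite in number. It has infinitely many non-elementary axioms, with no bound on their number of variables.*

*In particular, the entailment fragment of $\mathsf{NR}$ cannot be obtained from $\mathsf E$ by adding finitely many axioms, even together with an arbitrary set of elementary ones.*

*Proof.* The axioms belong to $\Lambda$, so they are Boolean-sound. By Proposition 4.4, $\Lambda$ contains every $\chi_n$. Now apply Theorem 5.7. The entailment fragment of $\mathsf{NR}$ satisfies the hypotheses by Corollary 3.6. ∎

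The corollary also covers the entailment fragments of the four systems of Section 3, and those of $\mathsf R$ and $\mathsf{KR}$ with an $\mathsf{S5}$ necessity. It covers the positive parts of all these fragments as well.

## 6 Finite matrices for entailment

A *matrix* is an algebra for a language together with a set of designated elements. It *validates* a formula if every assignment gives the formula a designated value. One can check effectively whether a finite matrix satisfies the axioms and rules of $\mathsf E$. We show that there is no such test for the entailment fragment of $\mathsf{NR}$.

Let $d$ range over the directions $h=(1,0)$ and $v=(0,1)$. A *tile set* is a finite non-empty set $\Theta$ with binary relations $M_h$ and $M_v$. It *tiles the plane* if there is $g\colon\mathbb Z^2\to\Theta$ with $(g(x),g(x+d))\in M_d$ for all $x$ and $d$. By compactness, this holds iff $\Theta$ tiles every finite square. So the tile sets that do not tile the plane are recursively enumerable. The tiling problem is undecidable [3], and hence those that do tile the plane are not recursively enumerable.

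Given $\Theta$, take variables $p_{c,\tau}$ for $c\in(\mathbb Z/3\mathbb Z)^2$ and $\tau\in\Theta$. Let $\varepsilon$ be the disjunction of all conjunctions of two distinct such variables. Omitting empty disjunctions, define the positive formulas
$$\begin{aligned}
\sigma_c&:=\textstyle\boxdot\bigvee_\tau p_{c,\tau},\qquad \beta_{c,d}:=\sigma_c\lor\sigma_{c-d}\lor\varepsilon,\\
\eta_d&:=\textstyle(\varepsilon\Rightarrow\varepsilon)\land\bigwedge_{c,\tau}\Big(p_{c,\tau}\Rightarrow\beta_{c,d}\lor\bigvee_{(\tau,\tau')\in M_d}(\sigma_{c+d}\land p_{c+d,\tau'})\Big),\\
\kappa&:=\textstyle(\varepsilon\Rightarrow\varepsilon)\land\bigwedge_c(\sigma_c\Rightarrow\sigma_c)\land\bigwedge_{c,d}\big(\sigma_c\land(\eta_d\Rightarrow\beta_{c,d})\Rightarrow\varepsilon\big),\\
\varphi_\Theta&:=\kappa\Rightarrow(\sigma_{(0,0)}\Rightarrow\varepsilon).
\end{aligned}$$
Informally, $\eta_d$ describes a step along the axis $d$ that respects $M_d$ whenever it moves forward. The formula $\kappa$ ensures that forward steps exist.

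**Lemma 6.1.** *If $\varphi_\Theta$ is not valid in some topological $\mathsf R$-space, then $\Theta$ tiles the plane.*

*Proof.* Fix a countermodel. Let $K$, $P_d$, $S_c$, $B_{c,d}$ and $D$ be the truth sets of $\kappa$, $\eta_d$, $\sigma_c$, $\beta_{c,d}$ and $\varepsilon$. The sets $K$, $P_d$ and $S_c$ are open, as the space is topological. We have $K\circ D\subseteq D$ and $K\circ S_c\subseteq S_c$, and so $K\circ B_{c,d}\subseteq B_{c,d}$.

Call a set $U$ *live* if $K\circ U\not\subseteq D$. A live set is not contained in $D$. By Lemma 2.8, $S_{(0,0)}$ is live.

*Claim. If $U\subseteq S_c$ is open and live, then $U'=(P_d\circ U)\cap S_{c+d}$ is open and live.*

Openness is clear. By the definition of $\eta_d$, we have $P_d\circ U\subseteq B_{c,d}\cup U'$. Suppose that $U'$ is not live. Then $K\circ U\circ P_d\subseteq B_{c,d}$. Since $K\circ U$ is open and contained in $S_c$, we obtain
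$$K\circ U\subseteq[\![\sigma_c\land(\eta_d\Rightarrow\beta_{c,d})]\!].$$
The last conjunct of $\kappa$ now gives $K\circ K\circ U\subseteq D$. But $K\subseteq K\circ K$ in an $\mathsf R$-frame, so $U$ is not live. This proves the claim.

Write $z\rightsquigarrow_dz'$ if $z'\in P_d\circ\{z\}$, and call this a *step*. Fix $m\geq 1$. Starting from $S_{(0,0)}$, apply the claim $m$ times with $h$ and then $m$ times with $v$. Choose a point outside $D$ in the last set and trace it back. We obtain a path
$$z_{(0,0)}\rightsquigarrow_h\dots\rightsquigarrow_hz_{(m,0)}\rightsquigarrow_v\dots\rightsquigarrow_vz_{(m,m)}\notin D,$$
along which $z_x\in S_{x\bmod3}$.

By commutativity and associativity, $z\rightsquigarrow_hz'\rightsquigarrow_vz''$ implies $z\rightsquigarrow_vy\rightsquigarrow_hz''$ for some $y$. Use this to fill the square $\{0,\dots,m\}^2$, working upwards and filling each row from right to left. Then $z_x\rightsquigarrow_dz_{x+d}$ whenever $x$ and $x+d$ lie in the square.

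Steps preserve membership in $D$, and $z_{(m,m)}$ is reachable from every $z_x$. So no $z_x$ lies in $D$. Steps also preserve the property of satisfying some $p_{c,\tau}$, and every $z_x$ is reachable from $z_{(0,0)}$. Hence each $z_x$ satisfies exactly one of these variables, say $p_{c(x),g(x)}$.

By $\eta_d$, the residue $c(x+d)$ is one of $c(x)$, $c(x)-d$ and $c(x)+d$. So the first coordinate of $c$ is constant on columns and the second is constant on rows. Comparison with the original path gives $c(x)=x\bmod3$ throughout the square. Consequently $z_{x+d}\not\models\beta_{c(x),d}$, and $\eta_d$ yields $(g(x),g(x+d))\in M_d$. Thus $\Theta$ tiles every finite square. ∎

**Lemma 6.2.** *If $\Theta$ tiles the plane, then $\varphi_\Theta$ is not valid in a certain Boolean space with $36$ blocks.*

*Proof.* Let $Y=\{e,a,b\}\cup\mathbb Z$ and $N=\{e\}$. Define a commutative operation $\circ$ as follows, where $x\in Y$ and $i,j\in\mathbb Z$:
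$$\begin{gathered}
e\circ x=\{x\},\qquad a\circ a=b\circ b=\{e,a,b\},\qquad a\circ b=\{a,b\},\\
a\circ i=\{i-1,i+1\}\cup(i+3\mathbb Z),\qquad b\circ i=\mathbb Z,\\
i\circ j=\mathbb Z\cup\{y\in\{e,a,b\}\mid j\in y\circ i\}.
\end{gathered}$$
The associated relation $R$ is totally symmetric and satisfies $Rxxx$. By symmetry, $u\in(x\circ y)\circ z$ iff $x\circ y$ meets $z\circ u$. For associativity, it therefore suffices to show that this condition does not depend on the order of $x,y,z,u$.

If one of the four is $e$, the condition says that $R$ holds of the other three. Otherwise, it fails exactly when there is one integer among them:

- With no integers, or with two in the same product, both products contain $b$.
- With one integer, one product lies in $\mathbb Z$ and the other in $\{e,a,b\}$.
- With two integers $i,j$ in different products, one product includes $\{i-1,i,i+1\}$ and the other includes $j+3\mathbb Z$.
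- With three or four integers, one product includes $\mathbb Z$ and the other contains an integer.

So $Y$ is a Boolean frame. Partition it into $\{e\}$, $\{a\}$, $\{b\}$ and the three residue classes modulo $3$. By inspection, applying $\circ$ to two blocks gives a union of blocks. Hence $Y\times Y$ with the product partition is a Boolean space with $36$ blocks.

Given a tiling $g$, put
$$[\![p_{c,\tau}]\!]=\{x\in\mathbb Z^2\mid x\bmod3=c\text{ and }g(x)=\tau\}.$$
Then $[\![\varepsilon]\!]=\emptyset$, and $[\![\sigma_c]\!]$ is the block of points with residue $c$. Let $a_h=(a,e)$ and $a_v=(e,a)$. If $x\in\mathbb Z^2$ has residue $c$, then $a_d\circ x$ consists of $x+d$ and of points with residue $c$ or $c-d$. As $g$ is a tiling and $\{a_d\}$ is open, $a_d\models\eta_d$.

The same point $x$ refutes $\eta_d\Rightarrow\beta_{c,d}$, because $x+d\in x\circ a_d$ and $x+d\not\models\beta_{c,d}$. So $\sigma_c\land(\eta_d\Rightarrow\beta_{c,d})$ holds nowhere, and $(e,e)\models\kappa$. Since $\sigma_{(0,0)}$ holds somewhere and $\varepsilon$ holds nowhere, $\varphi_\Theta$ is not valid. ∎

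**Theorem 6.3.** *Let $\mathfrak L'$ be a language with some of the connectives of $\mathfrak L_\Rightarrow$, including $\land,\lor,\Rightarrow$. Let $\Lambda\subseteq\mathfrak L'$ be valid in all Boolean spaces and contain all positive formulas provable in $\mathsf{NR}$. Then the set of finite $\mathfrak L'$-matrices validating $\Lambda$ is not recursively enumerable. This applies in particular to the entailment fragment of $\mathsf{NR}$ and to its positive part.*

*Proof.* We show that $\Theta$ tiles the plane iff some finite matrix validates $\Lambda$ but not $\varphi_\Theta$.

If $\Theta$ does not tile the plane, then $\varphi_\Theta\in\Lambda$ by Lemma 6.1 and Corollary 3.6. So there is no such matrix.

If it does, take the model of Lemma 6.2. The $36$ blocks and the sets $[\![p_{c,\tau}]\!]$ generate a finite Boolean algebra of sets. This algebra is closed under all the operations of $\mathfrak L_\Rightarrow$, since the values of $\Rightarrow$, $\mathrm A$ and $\mathsf t$ are unions of blocks. Designate the sets containing $(e,e)$. Every assignment in the resulting matrix is a valuation in a Boolean space, so the matrix validates $\Lambda$. It does not validate $\varphi_\Theta$.

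It is decidable whether a finite matrix validates a single formula. An enumeration of the finite matrices validating $\Lambda$ would therefore give an enumeration of the tile sets that tile the plane, which is impossible. ∎

The matrices constructed here are closed under all Boolean-sound rules. So the theorem remains true if attention is restricted to matrices closed under modus ponens and adjunction.

## 7 Conclusion

Over $\mathsf{RW}$ and $\mathsf R$, combining evidence by fusion gives finitely axiomatisable modal logics that express coherent justification. Their entailment fragments behave very differently. In particular, no finite set of axioms turns $\mathsf E$ into the entailment fragment of $\mathsf{NR}$, and neither does any set of axioms matched one by one with first-order frame postulates. The finite matrices of that fragment cannot be recognised effectively.

Three problems remain. Firstly, Theorem 5.7 concerns Boolean-sound rules. It does not exclude a finite calculus that uses merely admissible rules, or rules with side conditions on variables. Secondly, the entailment fragment of $\mathsf{NR}$ is recursively enumerable, and a transparent infinite axiomatisation would be welcome. Colouring principles give such an axiomatisation for Hughes's modal logic [9], and we do not know what must be added to the formulas $\chi_n$ here. Thirdly, one may ask whether the methods of [8] strengthen "non-elementary" to "non-canonical" in Corollary 5.8.

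## References

[1] A. R. Anderson and N. D. Belnap (1975): *Entailment: The Logic of Relevance and Necessity*, Vol. I. Princeton University Press.

[2] A. Baltag, N. Bezhanishvili, A. Özgün and S. Smets (2022): Justified belief, knowledge, and the topology of evidence. *Synthese* 200.

[3] R. Berger (1966): *The Undecidability of the Domino Problem*. Memoirs of the AMS 66.

[4] J. M. Dunn and G. Restall (2002): Relevance logic. In *Handbook of Philosophical Logic*, 2nd edition, Vol. 6. Kluwer.

[5] P. Erdős (1959): Graph theory and probability. *Canadian Journal of Mathematics* 11, 34–38.

[6] A. Fuhrmann (1990): Models for relevant modal logics. *Studia Logica* 49, 501–514.

[7] N. Galatos, P. Jipsen, S. B. Knudstorp and R. Ramanayake (2026): The logic of bunched implications is undecidable. arXiv:2603.01595.

[8] I. Hodkinson and Y. Venema (2005): Canonical varieties with no canonical axiomatisation. *Transactions of the AMS* 357, 4579–4605.

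[9] G. E. Hughes (1990): Every world can see a reflexive world. *Studia Logica* 49, 175–181.

[10] R. Hirsch and I. Hodkinson (2001): Representability is not decidable for finite relation algebras. *Transactions of the AMS* 353, 1403–1425.

[11] R. Hirsch and I. Hodkinson (2002): Strongly representable atom structures of relation algebras. *Proceedings of the AMS* 130, 1819–1831.

[12] S. B. Knudstorp (2026): Undecidability in relevant logic. arXiv:2605.29880.

[13] L. Maksimova (1973): A semantics for the calculus E of entailment. *Bulletin of the Section of Logic* 2, 18–21.

[14] R. K. Meyer (1968): Entailment and relevant implication. *Logique et Analyse* 11, 472–479.

[15] Sz. Mikulás (2009): Algebras of relations and relevance logic. *Journal of Logic and Computation* 19, 305–321.

[16] J. D. Monk (1964): On representable relation algebras. *Michigan Mathematical Journal* 11, 207–210.

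[17] G. Restall (2000): *An Introduction to Substructural Logics*. Routledge.

[18] R. Routley and R. K. Meyer (1972): The semantics of entailment II. *Journal of Philosophical Logic* 1, 53–73.

[19] R. Routley, V. Plumwood, R. K. Meyer and R. T. Brady (1982): *Relevant Logics and Their Rivals*, Vol. 1. Ridgeview.

[20] I. Sedlár (2026): Non-classical Topological Evidence Logic. *Advances in Modal Logic 2026*. arXiv:2606.31888.

[21] A. Urquhart (1972): Semantics for relevant logics. *Journal of Symbolic Logic* 37, 159–169.

[22] A. Urquhart (1984): The undecidability of entailment and relevant implication. *Journal of Symbolic Logic* 49, 1059–1073.
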